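# The Outlier-Proof GPS: Tiny Coresets for Segmenting Signals under Every Concave Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $(k,\varepsilon)$-coreset of a signal of $n$ points in $\mathbb R^d$ approximates the fitting cost of every $k$-piecewise linear function within a factor of $1\pm\varepsilon$. Feldman, Sung and Rus introduced these coresets for the sum of squared distances, where the best known size is $O(k/\varepsilon^2)$.

We prove that size $O(k/\varepsilon^2)$ suffices for *every* loss that is a concave nondecreasing function of the squared distance. Examples are the sum of distances, the Huber, Cauchy and Tukey losses, truncated least squares, and the number of mismatches. The hidden constant does not depend on $n$, $d$ or the loss. With an extra factor of $\log(1/\varepsilon)$ in size, the coreset can be computed in $O(nd)$ time.

We also show that a single summary of size $O(k\varepsilon^{-2}\log(2n/k))$ serves all of these losses at once. A lower bound in high dimension shows that the first size is optimal, and that the second is optimal when $n\ge k/\varepsilon^3$.

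**Keywords:** Coresets, Segmentation, Robust Estimation, Discrepancy

## 1. INTRODUCTION

A GPS receiver is usually accurate, but a reflected signal can put it several streets away. Under squared error, a few such readings may decide where a trajectory is said to turn. The usual remedy is a loss that grows slowly, or not at all, beyond some scale. This raises two questions:

1. Can a signal be compressed as well for a robust loss as for squared error?
2. Can it be compressed before the loss and its scale have been chosen?

The answer to the first question is yes. The answer to the second is also yes, at the price of one logarithmic factor that cannot be avoided.

## 2. THE OPTIMIZATION PROBLEMS

### 2.1 Robust Simplification

Given points $p_1,\dots,p_n$, we seek a $k$-piecewise linear $f$ that minimizes $\sum_t\psi(\|p_t-f(t)\|^2)$, where $\psi$ is concave. Least squares is $\psi(u)=u$. Other choices, each at any scale, are:

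- $u^{z/2}$ for $0<z\le2$ (powers of the distance);
- $u$ for $u\le1$ and $2\sqrt u-1$ otherwise (Huber);
- $\log(1+u)$ (Cauchy) and $1-(1-u)_+^3$ (Tukey);
- $\min(u,1)$ (truncated least squares) and $\mathbf 1[u>0]$ (mismatches).

### 2.2 Simplification with an Unknown Loss

The scale that separates noise from outliers is often found by trial, after the raw data are gone. In the second problem, $\psi$ is therefore part of the query.

## 3. RELATED WORK

### 3.1 Segmentation

Feldman, Sung and Rus [6, Theorem 8.1 and Corollary 8.2] state a coreset of size $O(k/\varepsilon^2)$ for squared distances. Rosman et al. [12] cut the signal into cells of small cost and summarize each cell exactly. Their size is $O(k\log n/\varepsilon^2)$, and $O(k/\varepsilon^2)$ in their long version. These exact summaries rely on the loss being quadratic.

Jubran et al. [8] extend the approach to two-dimensional signals. They remark that other losses can be handled when a coreset for $k=1$ is available. Used in every cell, such a coreset multiplies the number of cells by its own size. With $k/\varepsilon^2$ cells and the usual sampling bounds, this gives $k/\varepsilon^4$ times further factors in $d$ and $\log n$. We know of no earlier bound for general concave losses that is independent of $n$ and $d$.

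### 3.2 Robust and Simultaneous Coresets

Coresets for regression with a fixed robust loss appear in [7, 15]. Coresets that serve many clustering objectives at once appear in [3, 4]. These are weighted subsets of the input. A subset alone cannot work for segmentation, because a query can take a huge value at one omitted time.

## 4. CORESETS

As in [6], our coreset is a rough piecewise linear approximation, corrected by weighted input points and their negatively weighted projections. As in [12], time is cut into cheap blocks, and blocks that contain a breakpoint of the query are treated separately.

The main new tool is Lemma 8.3. It shows that $\psi(\|r\|^2)+\psi(\|x\|^2)-\psi(\|r-x\|^2)$ cancels under random signs as well as an inner product does, uniformly over lines $x=\ell(t)$. As a result, a constant number of points per block is enough on average.

Several other ideas are borrowed. The merging step of Algorithm 1 is from Acharya et al. [1]. Sparsification by repeated partial coloring follows Reis and Rothvoss [10]. Combining partial coloring with the Gaussian correlation inequality is also known; see, e.g., [2]. The use of orthonormal vectors in the lower bound follows Cohen-Addad et al. [5].

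## 5. OUR RESULTS

All hidden constants are absolute. Running times count arithmetic operations, random draws and evaluations of $\psi$.

**A coreset for any loss.** Every signal has a $(k,\varepsilon)$-coreset of size $O(k/\varepsilon^2)$ for any given loss (Theorem 8.1(a)). This is an existence result.

**A linear-time construction.** Size $O(k\varepsilon^{-2}\log(2/\varepsilon))$ is obtained in $O(nd)$ time with constant probability (Theorem 8.1(b)).

**A universal coreset.** One summary of size $O(k\varepsilon^{-2}\log(2n/k))$ approximates the cost of every $k$-segment under every loss (Theorem 9.1).

**Lower bounds.** In high dimension, one loss can require size $\Omega(k/\varepsilon^2)$, and all losses together can require $\Omega(k\varepsilon^{-2}\log(2+n\varepsilon^2/k))$. These bounds hold for every summary that sees the values of the query only through distances to points in the span of its stored vectors (Theorem 10.1).

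## 6. PROBLEM STATEMENT

A *signal* is a sequence $P=(p_1,\dots,p_n)$ in $\mathbb R^d$. An *interval* is a set of consecutive integers, and a *line* is an affine map $\ell:\mathbb R\to\mathbb R^d$. Throughout, $1\le k\le n$ and $\varepsilon,\delta\in(0,1)$.

**DEFINITION 6.1 (LOSS AND COST).** A *loss* is a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ that is not identically zero. For a vector $x$, write $\psi[x]=\psi(\|x\|^2)$.

A *$k$-segment* $f$ is given by a partition of $\{1,\dots,n\}$ into at most $k$ intervals, its *pieces*, and a line for each piece. Continuity is not required. It *cuts* an interval that meets more than one piece. Put
$$\mathrm{cost}_\psi(P,f)=\sum_t\psi[p_t-f(t)],$$
and let $\mathrm{opt}_\psi$ be the infimum of this cost over all $k$-segments.

**DEFINITION 6.2 ($(k,\varepsilon)$-CORESET).** Let $C$ consist of a piecewise linear function $g$, a partition of its pieces into intervals called *blocks*, weights $w_t\ge0$, and the points $p_t$ with $w_t>0$. Its *size* is the number of blocks plus the number of stored points. Put
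$$\mathrm{cost}_\psi(C,f)=\sum_{t=1}^n\psi[g(t)-f(t)]+\sum_{\substack{\text{blocks }B\\ \text{not cut by }f}}\ \sum_{t\in B}w_t\big(\psi[p_t-f(t)]-\psi[g(t)-f(t)]\big).\tag{1}$$
We call $C$ a *$(k,\varepsilon)$-coreset for $\psi$* if $|\mathrm{cost}_\psi(C,f)-\mathrm{cost}_\psi(P,f)|\le\varepsilon\,\mathrm{cost}_\psi(P,f)$ for every $k$-segment $f$.

Formula (1) is the estimator of [6], except that it skips cut blocks. Some such change is needed even for squared error. Take $p_t=(-1)^t$, $g=0$, and $s$ samples of weight $w=n/s$. Let $f$ be the 3-segment that equals $wp_t$ at one sampled time $t$ and vanishes elsewhere. Without skipping, its estimate is $n-w^2$, which is negative when $s<\sqrt n$.

We will use the notation
$$\kappa_\psi(r,x)=\psi[r]+\psi[x]-\psi[r-x],\qquad A_\psi(I,\ell)=\max_{t\in I}\psi[\ell(t)],\qquad M_\psi(I,\ell)=\sum_{t\in I}\psi[\ell(t)].$$

**LEMMA 6.3.** *For every loss $\psi$, interval $I$ and line $\ell$:*

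*(a) $\psi(cu)\le c\psi(u)$ for $c\ge1$, and $\psi[x+y]\le2\psi[x]+2\psi[y]$.*

*(b) $|\kappa_\psi(r,x)|\le2\sqrt{\psi[r]\psi[x]}$.*

*(c) $M_\psi(I,\ell)\le|I|\,A_\psi(I,\ell)\le16M_\psi(I,\ell)$.*

PROOF. By concavity, $\psi(u)/u$ is nonincreasing. Hence $s\mapsto\sqrt{\psi(s^2)}$ is subadditive, and $\sqrt{\psi[\cdot]}$ satisfies the triangle inequality. This gives (a) and (b).

For (c), the maximum $L$ of $\|\ell\|$ on $I$ is attained at an endpoint. Within distance $(|I|-1)/4$ of that endpoint we have $\|\ell(t)\|\ge L/2$. So at least $|I|/4$ terms of the sum are at least $A_\psi(I,\ell)/4$. □

The first sum in (1) need not be computed term by term. On an interval $I$ where $g-f$ is a line, the summand has total variation at most $2A_\psi$. One evaluation per $\lceil\varepsilon|I|\rceil$ consecutive times therefore gives error at most $2\varepsilon|I|A_\psi\le32\varepsilon M_\psi$. In Theorem 8.1, $g$ has $O(k)$ pieces and cost $O(\mathrm{opt}_\psi)$. A query thus takes $O(d)$ times the stated size, with an additional relative error of $O(\varepsilon)$.

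**DEFINITION 6.4 ($(\alpha,\beta)$-APPROXIMATION).** An *$(\alpha,\beta)$-approximation* is a $\beta k$-segment of cost at most $\alpha\cdot\mathrm{opt}_\psi$.

## 7. $(\alpha,\beta)$-APPROXIMATION

Fitting even one line may be a nonconvex problem, so we use lines through input points. Let $I$ be an interval of length $m\ge2$. Choose $a$ uniformly among its first $\lceil m/3\rceil$ times and $b$ uniformly among its last $\lceil m/3\rceil$ times. A *random chord* of $I$ is the line $\hat\ell$ with $\hat\ell(a)=p_a$ and $\hat\ell(b)=p_b$. For $m=1$ it is the constant line through the single point.

**LEMMA 7.1.** *For every loss and every line $\ell$, the expected cost of a random chord on $I$ is at most $110$ times the cost of $\ell$ on $I$.*

PROOF. Assume $m\ge2$, and let $e_t=p_t-\ell(t)$. Since $b-a\ge(m-1)/3$, for $t\in I$ the vector $\hat\ell(t)-\ell(t)$ is a combination of $e_a$ and $e_b$ with coefficients in $[-3,3]$. By Lemma 6.3(a),
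$$\psi[p_t-\hat\ell(t)]\le2\psi[e_t]+36(\psi[e_a]+\psi[e_b]).$$
The ranges of $a$ and $b$ are disjoint, so $\mathbb E(\psi[e_a]+\psi[e_b])\le\frac3m\sum_{t\in I}\psi[e_t]$. Summing over $t$ proves the claim. □

Call a $k$-segment *chordal* if each of its lines is a possible random chord of its piece. There are finitely many chordal $k$-segments, and for every loss one of them costs at most $110\,\mathrm{opt}_\psi$.

> **Algorithm 1: BICRITERIA$(P,k,\psi)$**
>
> 1. Cut time into chunks of length $\lceil\sqrt{n/k}\rceil$, the last possibly shorter. Fit a random chord to each chunk.
> 2. Break the $k$ most expensive chunks (all, if there are fewer) into singletons, fitted exactly. Call the result $f_0$, and let $P_0=(f_0(t))_t$.
> 3. Start from the pieces of $f_0$ and their lines. While more than $8k$ intervals remain:
>    - Pair up consecutive intervals.
>    - Run $\rho+4$ independent trials, where $\rho=O(\log(2n/k))$ bounds the number of rounds. A trial fits a random chord of $P_0$ to each pair, and estimates its cost on $P_0$ by applying Lemma 6.3(c) to each piece of $f_0$ in the pair.
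>    - Keep the trial whose $2k$-th largest estimate is smallest. Merge every pair except its $2k$ largest, using its chords.
> 4. Return the resulting function $g$.

**THEOREM 7.2.** *For every loss, an $(O(1),8)$-approximation can be computed with probability at least $1-\delta$ in $O(nd\log(2/\delta))$ time.*

PROOF. *Running time.* Steps 1 and 2 take $O(nd)$ time, and $f_0$ has $O(\sqrt{nk})$ pieces. A round with $u>8k$ intervals merges $\lfloor u/2\rfloor-2k\ge u/5$ pairs, which justifies the bound $\rho$. A trial takes $O(d\sqrt{nk})$ time. Step 3 thus takes $O(d\sqrt{nk}\,\rho^2)=O(nd)$ time.

*Correctness.* Fix a $k$-segment $f^*$ of cost at most $110\,\mathrm{opt}_\psi$. It cuts fewer than $k$ chunks, so the cost of $f_0$ is at most the total cost of the chords on uncut chunks. By Lemma 7.1 and Markov's inequality, this is $O(\mathrm{opt}_\psi)$ with probability at least $0.9$. In that case $\mathrm{cost}_\psi(P_0,f^*)=O(\mathrm{opt}_\psi)$ as well.

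In a trial, the estimates of the pairs not cut by $f^*$ have expected sum $O(\mathrm{opt}_\psi)$. At least $k$ of the $2k$ largest estimates belong to such pairs. So the $2k$-th largest is $O(\mathrm{opt}_\psi/k)$ with probability at least $1/2$. With probability at least $1-\rho2^{-\rho-4}\ge0.9$, this holds for the kept trial of every round.

Each final interval then costs $O(\mathrm{opt}_\psi/k)$ on $P_0$, and Lemma 6.3(a) gives $\mathrm{cost}_\psi(P,g)=O(\mathrm{opt}_\psi)$. Repeat the algorithm $O(\log(2/\delta))$ times and return the cheapest output. □

## 8. CORESET

To *split an interval at threshold $\tau$*, scan it from left to right, adding up the costs $\psi[p_t-g(t)]$. Whenever the next time would bring the sum above $\tau$, close the current interval, make that time a singleton, and restart after it. If the total cost is at most $m\tau$, this yields at most $2m+1$ intervals. Each is a singleton or has cost at most $\tau$.

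> **Algorithm 2: CORESET$(P,g,k,\psi,\varepsilon,\delta)$**
>
> **Input:** an $O(k)$-segment $g$, of cost $\Gamma=\mathrm{cost}_\psi(P,g)$. If $\Gamma=0$, return $g$ with no points.
>
> 1. Split each piece of $g$ at threshold $\tau=\Gamma/k$. Call the resulting $K=O(k)$ intervals *groups*. On singleton groups reset $g(t)=p_t$. Let $r_t=p_t-g(t)$.
> 2. Split each group into *blocks* at threshold $\varepsilon^2\tau$. Let $c_B=\sum_{t\in B}\psi[r_t]$.
> 3. Let $q=\lceil\log_2(14/(\varepsilon^4\delta))\rceil$. On blocks of length at most $q$, set $w_t=1$. In every other block $B$, make $q$ independent draws with probabilities
> $$\pi_t=\frac1{2|B|}+\frac{\psi[r_t]}{2c_B}$$
> (uniform if $c_B=0$). Starting from $w_t=0$, each draw of $t$ adds $1/(q\pi_t)$ to $w_t$.

**THEOREM 8.1.** *Let $P$ be a signal in $\mathbb R^d$ and let $\psi$ be any loss.*

*(a) $P$ has a $(k,\varepsilon)$-coreset for $\psi$ of size $O(k/\varepsilon^2)$.*

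*(b) A $(k,\varepsilon)$-coreset for $\psi$ of size $O(k\varepsilon^{-2}\log\frac2{\varepsilon\delta})$ can be computed with probability at least $1-\delta$ in $O(nd\log(2/\delta))$ time.*

We prove a stronger statement, which Section 9 needs. A *cap* is a loss of the form $\min(\theta^2u,R^2)$ with $\theta,R>0$. Let $\Phi(\psi)$ consist of $\psi$ and all caps $\varphi\le\psi$.

**PROPOSITION 8.2.** *With the blocks of Algorithm 2, there are weights with $O(k/\varepsilon^2)$ nonzero entries such that*
$$|\mathrm{cost}_\varphi(C,f)-\mathrm{cost}_\varphi(P,f)|=O(\varepsilon)\big(\mathrm{cost}_\varphi(P,f)+\Gamma\big)\tag{2}$$
*for all $\varphi\in\Phi(\psi)$ and all $k$-segments $f$. The weights of Step 3 satisfy (2) with probability at least $1-\delta/2$.*

Theorem 8.1 follows by taking $g$ from Theorem 7.2 and dividing $\varepsilon$ by a constant. Algorithm 2 makes at most $n$ draws, so with the alias method it runs in $O(nd)$ time. The rest of this section proves the proposition. We assume $\Gamma>0$, since otherwise (1) is exact for every loss.

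### 8.1 Cancellation under Random Signs

Fix times $t_1,\dots,t_s$, with repetitions allowed, and vectors $r_1,\dots,r_s$. Define two seminorms of $c\in\mathbb R^s$:
$$Z(c)=\sup_{\varphi,I,\ell}\frac{\big|\sum_{i:t_i\in I}c_i\,\kappa_\varphi(r_i,\ell(t_i))\big|}{\sqrt{A_\varphi(I,\ell)}},\qquad Y(c)=\sup_{\varphi,I}\Big|\sum_{i:t_i\in I}c_i\,\varphi[r_i]\Big|.$$
Here $\varphi\in\Phi(\psi)$, $I$ is an interval, $\ell$ is a line, and $0/0=0$. Let $\xi$ be a vector of independent uniform signs. Products of vectors are coordinatewise.

**LEMMA 8.3.** *For every $c$ and every $q\ge2$,*
$$\|Z(\xi c)\|_{L^q}^2=O(q)\sum_ic_i^2\psi[r_i],\qquad\|Y(\xi c)\|_{L^q}^2=O(q)\sum_ic_i^2\psi[r_i]^2.$$

PROOF. Indices with $r_i=0$ contribute nothing, so assume $a_i:=\sqrt{\psi[r_i]}>0$.

**Tame sets.** Call $T\subseteq\mathbb R^s$ *tame* if $\mathbb E\sup_{z\in T}|\sum_i\xi_ic_iz_i|=O(\|c\|_2)$ for all $c$. Call a vector *simple* if its entries are $O(1)$ and form $O(1)$ monotone stretches, when the indices are sorted either by $t_i$ or by $\|r_i\|$. We apply each of the following rules a bounded number of times.

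(T1) Sums and unions of two tame sets are tame. So is a set of averages $\mathbb E_\omega z(\omega)$, where $\omega$ has a fixed distribution and $z(\omega)$ lies in uniformly tame sets $T_\omega$. This is the triangle inequality.

(T2) Applying a fixed $O(1)$-Lipschitz function that vanishes at $0$ to every coordinate preserves tameness. This is the contraction principle [9, Theorem 4.12].

(T3) Multiplying the members of a tame set by arbitrary simple vectors gives a tame set. Indeed, summation by parts bounds the new supremum by $O(1)\max_j\sup_z|\sum_{i\le j}\xi_ic_iz_i|$, in the relevant order. By Lévy's inequality [9, Proposition 2.3], the maximum over $j$ at most doubles the expectation. In particular, products of $O(1)$ simple vectors form a tame set.

(T4) For fixed unit vectors $v_i$, the set $\{(\langle v_i,y\rangle)_i:\|y\|\le1\}$ is tame, since $\mathbb E\|\sum_i\xi_ic_iv_i\|\le\|c\|_2$.

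(T5) For fixed points in $\mathbb R^3$, the indicator vectors of halfspaces form a tame set. Their VC-dimension is bounded, so they have $\eta$-covers of size $(2/\eta)^{O(1)}$ in $L^2$ of every probability measure. Apply Dudley's entropy integral with the measure $c_i^2/\|c\|_2^2$; see [16, Chapter 8].

We derive two further rules. Let
$$H(b,u)=\min(b+u,0)-\min(b,0),\qquad Q(v)=(1-\|v\|^2)_+.$$

(T6) *Let $u$ range over a tame subset of $[-10,10]^s$. Let $b_i=\langle h,v_i\rangle$, where the $v_i\in\mathbb R^3$ are fixed and $h$ is arbitrary. Then the vectors $(H(b_i,u_i))_i$ form a tame set.*

Clipping $b_i$ to $[-10,10]$ does not change $H(b_i,u_i)$. The clipped value is $-10+\int_{-10}^{10}\mathbf 1[b_i>x]\,dx$, so the clipped vectors form a tame set by (T5) and (T1). Now apply (T1) and (T2).

(T7) *The vectors $(Q(\theta r_i-\ell(t_i)))_i$, over all $\theta>0$ and all lines $\ell$, form a tame set.*

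We reduce to one dimension by a random projection, in the spirit of [11]. Let $\omega$ be a standard Gaussian vector and $\zeta$ an independent exponential variable of mean 1. Then
$$(1+\|v\|^2)^{-1/2}=\mathbb E\,e^{-\langle\omega,v\rangle^2/2}=\Pr\big[\,|\langle\omega,v\rangle|\le\sqrt{2\zeta}\,\big].$$
Take $v=\theta r_i-\ell(t_i)$. For fixed $\omega$ and $\zeta$, the last event says that the fixed planar point $(t_i,\langle\omega,r_i\rangle)$ lies in a strip. The indicator of a strip is a difference of two halfplane indicators, so the left-hand sides form a tame set by (T5) and (T1). Finally, $Q(v)=F((1+\|v\|^2)^{-1/2})$, where $F(x)=2-x^{-2}$ for $x\ge2^{-1/2}$ and $F(x)=0$ otherwise. This $F$ is 6-Lipschitz, so (T2) applies.

**Caps.** Let $\varphi(u)=\min(\theta^2u,R^2)$ with $\varphi\le\psi$. Put
$$x_i=\theta r_i,\qquad y=\theta\ell,\qquad y_i=y(t_i),\qquad\sigma=\sqrt{A_\varphi(I,\ell)}=\min\big(\max_I\|y\|,\,R\big).$$
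We claim that the vectors
$$z_i=\mathbf 1[t_i\in I]\,\frac{\kappa_\varphi(r_i,\ell(t_i))}{a_i\sigma},$$
over all such $\varphi,I,\ell$ with $\sigma>0$, form a tame set.

Since $\varphi\le\psi$, we have $\min(\|x_i\|,R)\le a_i$. Both $a_i$ and $\|x_i\|/a_i$ are nondecreasing in $\|r_i\|$. By (T3), we may freely restrict a vector to an interval of times or to a range of norms $\|r_i\|$. We also use the following fact.

(∗) The vectors $\langle x_i,y_i\rangle/(a_i\sigma)$ form a tame set when restricted to a time interval $J$ on which $\|y\|\le4\sigma$ and to a range of norms on which $\|x_i\|\le2a_i$.

To see this, write $y_i$ as a convex combination of the values of $y$ at the endpoints of $J$, and apply (T4) with $v_i=r_i/\|r_i\|$. After restriction, the coefficients of the combination and the factors $\|x_i\|/a_i$ are simple.

*Case 1: $R\le2\sigma$.* For indices with $\|x_i\|>R$,
$$\kappa_\varphi=R^2\big(1-Q(y_i/R)+Q((x_i-y_i)/R)\big).$$
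On these indices the factor $R^2/(a_i\sigma)\le2$ is simple, as is $Q(y_i/R)$. Rule (T7) covers the last term.

For indices with $\|x_i\|\le R$ we have $\|x_i\|\le a_i$ and
$$\kappa_\varphi=\|x_i\|^2-H(\|y_i\|^2-R^2,\,u_i),\qquad u_i=\|x_i\|^2-2\langle x_i,y_i\rangle.$$
The $H$ term vanishes when $\|y_i\|>2R$. We may thus set $u_i=0$ unless $\|x_i\|\le R$ and $t_i$ lies in the interval $J=\{t\in I:\|y(t)\|\le2R\}$. Then $|u_i|\le10a_i\sigma$. On these indices $\|x_i\|^2/(a_i\sigma)\le2$ is simple, so the vectors $u_i/(a_i\sigma)$ form a tame set by (∗). Moreover, $(\|y_i\|^2-R^2)/(a_i\sigma)$ is a linear function of the fixed point $(1,t_i,t_i^2)/a_i$. Since $H$ is positively homogeneous, (T6) applies.

*Case 2: $R>2\sigma$.* Now $\|y\|\le\sigma<R/2$ on $I$. For indices with $\|x_i\|\le R/2$, we have $\kappa_\varphi=2\langle x_i,y_i\rangle$, and (∗) applies. For the other indices, $a_i>\sigma$ and
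$$\kappa_\varphi=\|y_i\|^2-H(\|x_i\|^2-R^2,\,u_i),\qquad u_i=\|y_i\|^2-2\langle x_i,y_i\rangle.$$
Here $\|y_i\|^2/(a_i\sigma)=(\|y_i\|^2/\sigma^2)(\sigma/a_i)$ is, after restriction, a product of simple vectors. The $H$ term vanishes when $\|x_i\|>2R$, so set $u_i=0$ unless $R/2<\|x_i\|\le2R$ and $t_i\in I$. In that range $\|x_i\|\le2a_i$. Hence $|u_i|\le5a_i\sigma$, and the vectors $u_i/(a_i\sigma)$ form a tame set by (∗). Rule (T6) applies with the fixed points $(1,\|r_i\|^2,0)/a_i$. This proves the claim.

Apply the claim with coefficients $c_ia_i$. The Kahane–Khintchine inequality [9, Theorem 4.7] says that the $L^q$ norm of a seminorm of $\xi$ is at most $O(\sqrt q)$ times its mean. This gives the bound on $Z$ when the supremum is restricted to caps.

**The loss $\psi$ itself.** Suppose first that $\psi=\sum_j\varphi_j$ is a finite sum of caps. Let $Z_j$ and $Z_\psi$ be the suprema in $Z(\xi c)$ with the loss fixed to $\varphi_j$ and to $\psi$. We have $\kappa_\psi=\sum_j\kappa_{\varphi_j}$. We also have $A_\psi=\sum_jA_{\varphi_j}$, because all these maxima are attained where $\|\ell\|$ is largest. Cauchy–Schwarz gives $Z_\psi^2\le\sum_jZ_j^2$. Applying the bound for caps with $\varphi_j$ in the role of $\psi$,
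$$\|Z_\psi\|_{L^q}^2\le\sum_j\|Z_j\|_{L^q}^2=O(q)\sum_j\sum_ic_i^2\varphi_j[r_i]=O(q)\sum_ic_i^2\psi[r_i].$$
A general loss is a pointwise limit of such sums: interpolate it linearly on $\{0,\frac1m,\frac2m,\dots,m\}$ and continue with a constant. Fatou's lemma extends the bound to the limit.

**The seminorm $Y$.** For a cap $\varphi\le\psi$, the ratio $\varphi[r_i]/a_i^2\le1$ is the minimum of a nondecreasing and a nonincreasing function of $\|r_i\|$, so it is simple. For $\varphi=\psi$ it equals 1. Apply (T3) with coefficients $c_ia_i^2$, and then Kahane–Khintchine. □

### 8.2 Weights for One Group

Fix a group. It has cost at most $\tau$ and $N\le2\varepsilon^{-2}+1$ blocks. A *run* is a union of consecutive blocks in the group. For a vector $c$ indexed by the times of the group, define the seminorm
$$\mathrm{err}(c)=\sup_{\varphi\in\Phi(\psi),\ \text{run }I,\ \ell}\ \frac{\big|\sum_{t\in I}c_t\big(\varphi[r_t]-\kappa_\varphi(r_t,\ell(t))\big)\big|}{\tau+M_\varphi(I,\ell)}.$$
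We want sparse weights with $\mathrm{err}(w-\mathbf 1)=O(\varepsilon)$. The next lemma reduces this to $O(N)$ conditions. Write $Z_D(c)$ for $Z$ applied to the coordinates in $D$.

**LEMMA 8.4.** *There is a family $\mathcal D$ of at most $2N$ runs such that, for every $c$,*
$$\mathrm{err}(c)\le\frac{Y(c)}\tau+9\max_{D\in\mathcal D}\frac{Z_D(c)}{\sqrt{\tau|D|}}.$$

PROOF. Build a binary tree of runs, rooted at the group. The *middle block* of a node $D$ is the block that contains its $\lceil|D|/2\rceil$-th time. The children of $D$ are its nonempty parts to the left and right of that block. Each block is a middle block exactly once, so there are $N$ nodes. Let $\mathcal D$ consist of the nodes and the blocks.

Given a run, take the lowest node that contains it. The run is the union of that node's middle block, a suffix of the left child, and a prefix of the right child. For a nonempty prefix, descend through left children for as long as they contain it. The prefix contains the middle block of the last node reached, so it fills at least half of that node. Suffixes are symmetric.

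The run thus has at most three parts $I'$, each inside some $D\in\mathcal D$ with $|D|\le2|I'|$. By Lemma 6.3(c),
$$\Big|\sum_{t\in I'}c_t\kappa_\varphi(r_t,\ell(t))\Big|\le Z_D(c)\sqrt{32M_\varphi(I,\ell)/|D|}.$$
Now use $\sqrt M\le(\tau+M)/(2\sqrt\tau)$ and $3\sqrt{32}/2<9$. □

We need two published results. Let $\gamma_F$ be the standard Gaussian measure on a subspace $F$.

- **Gaussian correlation** [14]. For closed symmetric convex sets $\mathcal K,\mathcal K'\subseteq F$, we have $\gamma_F(\mathcal K\cap\mathcal K')\ge\gamma_F(\mathcal K)\gamma_F(\mathcal K')$.
- **Partial coloring** [13, Theorem 8 of the arXiv version]. There is a constant $c_0>0$ with the following property. Let $m\ge1/c_0$, and let $F\subseteq\mathbb R^m$ have codimension at most $c_0m$. If $\mathcal K\subseteq F$ is closed, symmetric and convex, and $\gamma_F(\mathcal K)\ge e^{-c_0m}$, then some point of $\mathcal K\cap[-1,1]^m$ has at least $c_0m$ coordinates equal to $\pm1$.

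**LEMMA 8.5.** *Every group has weights $w\ge0$ with $O(\varepsilon^{-2})$ nonzero entries and $\mathrm{err}(w-\mathbf 1)=O(\varepsilon)$.*

PROOF. Start with $w=\mathbf 1$. We maintain
$$\sum_{t\in B}w_t=|B|\ \text{ for every block }B,\qquad\sum_tw_t\psi[r_t]\le\tau.\tag{3}$$
Suppose that $w$ has $s\ge c_1\varepsilon^{-2}$ nonzero entries, where $c_1$ is a large constant. Let $S$ be the set of times with $w_t>0$ and $w_t\psi[r_t]\le2\tau/s$. By (3), $|S|\ge s/2$.

Let $F\subseteq\mathbb R^S$ be the subspace on which $\sum_{t\in B}w_tx_t=0$ for every block and $\sum_tw_tx_t\psi[r_t]=0$. Its codimension is at most $N+1$. We set $x_t=0$ outside $S$.

Let $x$ be standard Gaussian in $\mathbb R^S$. Condition on the values $|x_t|$, apply Lemma 8.3 with $q=2$, and use (3):
$$\mathbb E\,Z_D(wx)^2=O(1)\sum_{t\in D\cap S}w_t^2\psi[r_t]=O\Big(\frac{\tau|D|}s\Big),\qquad\mathbb E\,Y(wx)^2=O\Big(\frac{\tau^2}s\Big).$$
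By Jensen's inequality, the same bounds hold for $x\sim\gamma_F$.

Let $\mathcal K\subseteq F$ be the set on which $Y(wx)^2$ and all $Z_D(wx)^2$, $D\in\mathcal D$, are at most twice these bounds. It is an intersection of at most $2N+1$ closed symmetric convex sets, each of measure at least $1/2$. By Gaussian correlation, $\gamma_F(\mathcal K)\ge2^{-2N-1}$.

For large $c_1$, the partial coloring theorem applies. After negating its output if necessary, we get $x\in\mathcal K\cap[-1,1]^S$ with at least $c_0s/4$ coordinates equal to $-1$. Replace $w$ by $w+wx$. This preserves nonnegativity and (3), and shrinks the support by a constant factor. By Lemma 8.4, $\mathrm{err}(wx)=O(s^{-1/2})$.

Repeat until $s<c_1\varepsilon^{-2}$. The errors of the steps are bounded by a geometric series whose largest term is $O(\varepsilon)$. □

**LEMMA 8.6.** *In each group, the weights of Step 3 satisfy $\mathrm{err}(w-\mathbf 1)=O(\varepsilon)$ with probability at least $1-\varepsilon^2\delta/2$.*

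PROOF. We have $\mathbb Ew=\mathbf 1$. A draw of $t\in B$ has weight $v\le2|B|/q$, and $v\psi[r_t]\le2c_B/q\le2\varepsilon^2\tau/q$. So, for every outcome,
$$\sum_{\text{draws in }D}v^2\psi[r_t]\le\frac{4\varepsilon^2\tau|D|}q,\qquad\sum_{\text{draws}}v^2\psi[r_t]^2\le\frac{4\varepsilon^2\tau^2}q.$$
By symmetrization [9, Lemma 6.3], the $L^q$ norm of a seminorm of $w-\mathbf 1$ is at most twice that of the randomly signed sum of the draws. Lemma 8.3, applied conditionally on the draws, gives
$$\|Z_D(w-\mathbf 1)\|_{L^q}=O\big(\varepsilon\sqrt{\tau|D|}\big),\qquad\|Y(w-\mathbf 1)\|_{L^q}=O(\varepsilon\tau).$$
Each of these at most $7\varepsilon^{-2}$ variables exceeds twice its bound with probability at most $2^{-q}\le\varepsilon^4\delta/14$. A union bound and Lemma 8.4 finish the proof. □

### 8.3 Adding the Errors

PROOF OF PROPOSITION 8.2. Call a group *good* if its weights satisfy the bound of Lemma 8.5 or Lemma 8.6, respectively. With the weights of Lemma 8.5, all groups are good. With the weights of Step 3, Markov's inequality shows that at most $\varepsilon^2K$ groups are bad, with probability at least $1-\delta/2$. Assume that this event occurs.

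Fix $\varphi$ and $f$. Let $h=f-g$ and $M=\sum_t\varphi[h(t)]$, and let $M_B$ be the part of this sum in block $B$. Put
$$\Delta_t=\varphi[p_t-f(t)]-\varphi[g(t)-f(t)]=\varphi[r_t]-\kappa_\varphi(r_t,h(t)).$$
By Lemma 6.3(b), $|\Delta_t|\le\psi[r_t]+2\sqrt{\psi[r_t]\varphi[h(t)]}$. A cut block contributes $-\sum_{t\in B}\Delta_t$ to the error, and an uncut block contributes $\sum_{t\in B}(w_t-1)\Delta_t$.

*Cut blocks.* There are fewer than $k$ of them. None is a singleton, so each has $c_B\le\varepsilon^2\tau$. Each contributes at most $c_B+2\sqrt{c_BM_B}\le2\varepsilon(\tau+M_B)$ in absolute value.

*Uncut blocks of good groups.* These form at most $K+k$ runs, on each of which $h$ is a line. By the definition of $\mathrm{err}$, they contribute $O(\varepsilon)((K+k)\tau+M)$.

*Uncut blocks of bad groups.* For every outcome of Step 3, $\sum_{t\in B}(w_t+1)\le3|B|$ and $\sum_{t\in B}(w_t+1)\psi[r_t]\le3c_B$. By Cauchy–Schwarz and Lemma 6.3(c), such a block contributes at most $3c_B+24\sqrt{c_BM_B}$. These $c_B$ sum to at most $\varepsilon^2K\tau$, so the total is $O(\varepsilon)(K\tau+M)$.

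Finally, $(K+k)\tau=O(\Gamma)$ and $M\le2\,\mathrm{cost}_\varphi(P,f)+2\Gamma$. This proves (2). □

## 9. UNIVERSAL CORESET

Let $\varphi_\lambda(u)=\min(u/\lambda,1)$ for $0<\lambda<\infty$, and let $\varphi_0(u)=\mathbf 1[u>0]$ and $\varphi_\infty(u)=u$. Every loss is a mixture
$$\psi=\int_{[0,\infty]}\varphi_\lambda\,d\mu(\lambda),$$
where $\mu\ge0$ has mass $\psi(0^+)$ at $0$, has mass $\psi'(\infty)$ at $\infty$, and equals $-\lambda\,d\psi'(\lambda)$ in between.

A *universal coreset* is a partition of $[0,\infty]$ into ranges $\Lambda_j$, with a structure $C_j$ as in Definition 6.2 for each range. Its size is the sum of their sizes. It answers a query $(\psi,f)$ with
$$\sum_j\mathrm{cost}_{\psi_j}(C_j,f),\qquad\psi_j=\int_{\Lambda_j}\varphi_\lambda\,d\mu(\lambda).$$

**THEOREM 9.1.** *Every signal has a universal coreset of size $O(k\varepsilon^{-2}\log(2n/k))$ whose answer is within a factor of $1\pm\varepsilon$ of $\mathrm{cost}_\psi(P,f)$, for all losses $\psi$ and all $k$-segments $f$.*

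PROOF. The cost and the estimate (1) are both linear in the loss. So it suffices to make $C_j$ a $(k,O(\varepsilon))$-coreset for every $\varphi_\lambda$ with $\lambda\in\Lambda_j$.

Let $\mathcal G$ be a finite family of $8k$-segments such that
$$v(\lambda):=\min_{g\in\mathcal G}\mathrm{cost}_{\varphi_\lambda}(P,g)=O(\mathrm{opt}_{\varphi_\lambda})\qquad\text{for all }0\le\lambda<\infty.\tag{4}$$
The chordal $k$-segments form such a family. The function $v$ is continuous, nonincreasing and at most $n$. Define
$$\Lambda_0=\{\lambda:v(\lambda)\le k\}\cup\{\infty\},\qquad\Lambda_j=\{\lambda:2^{j-1}k<v(\lambda)\le2^jk\}$$
for $1\le j\le\lceil\log_2(n/k)\rceil$, and discard empty ranges.

*The ranges with $j\ge1$.* By continuity, $\Lambda_j$ has a least element $\lambda_j$. Apply Proposition 8.2 to the loss $\varphi_{\lambda_j}$ and its minimizer in (4). For $\lambda\in\Lambda_j$ we have $\varphi_\lambda\in\Phi(\varphi_{\lambda_j})$, and
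$$\Gamma=v(\lambda_j)\le2v(\lambda)=O(\mathrm{opt}_{\varphi_\lambda}).$$
Hence (2) is a relative error of $O(\varepsilon)$.

*The range $\Lambda_0$.* Let $g$ be an $(O(1),8)$-approximation for squared error, with $\min(10k,n)$ in place of $k$. Apply Proposition 8.2 to $\varphi_\infty$ and $g$. This handles $\lambda=\infty$.

For finite $\lambda\in\Lambda_0$, the minimizer in (4) has at most $k$ squared residuals above $\lambda$. Fitting those points as singletons gives a $10k$-segment of squared cost at most $\lambda v(\lambda)$. Thus $\Gamma=O(\lambda\,\mathrm{opt}_{\varphi_\lambda})$. If $\lambda>0$, apply (2) to the cap $\lambda\varphi_\lambda\le\varphi_\infty$ and divide by $\lambda$. If $\lambda=0$, then $\Gamma=0$ and the estimate is exact. □

**COROLLARY 9.2.** *Suppose that all coordinates are integers of absolute value at most $W$, where $W\ge1$. Then a universal coreset that is larger by a factor of $O(\log\frac{\log(4n)}{\varepsilon\delta})$ can be computed with probability at least $1-\delta$ in $nd\log^{O(1)}(2ndW/\delta)$ time.*

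PROOF. Let $\mathcal G$ consist of the outputs of Theorem 7.2 for $\varphi_0$, for $\varphi_\infty$, and for $\varphi_\lambda$ on a geometric grid of ratio 2 that covers $[n^{-2},49dW^2]$. Inside that range, (4) holds because $\varphi_\lambda$ changes by at most a factor of 2 between grid values.

Every nonzero residual of a chordal $k$-segment has norm between $1/n$ and $7\sqrt d\,W$. On such residuals, $\varphi_\lambda$ equals its upper bound $\varphi_0$ when $\lambda$ is below the range, and its upper bound $\varphi_\infty/\lambda$ when $\lambda$ is above it. Since chordal segments are optimal within a factor of 110, (4) holds outside the range too.

The endpoints $\lambda_j$ are found by sorting the residuals of each $g\in\mathcal G$, because between consecutive squared residuals its cost has the form $a+b/\lambda$. Now run Algorithm 2 for each range. Divide the failure probability $\delta/2$ among these runs, and $\delta/2$ among the calls to Theorem 7.2. □

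## 10. LOWER BOUND

Say that a summary has *rank at most $s$* if there is a subspace $V$ of dimension at most $s$ with the following property: for every orthogonal map $U$ that fixes $V$ pointwise, the queries $f$ and $U\circ f$ receive the same answer.

Our coresets have rank at most twice their size. Any set of $s$ points that is evaluated through distances has rank at most $s$. This remains true if the points are not input points, carry signed weights, or come with any number of additional scalars.

**THEOREM 10.1.** *Let $k\ge3$, $\varepsilon\le1/25$, $h=k-2$ and $m=\lfloor1/(500\varepsilon^2)\rfloor$. Let $J\ge1$ satisfy $hm(2^J-1)\le n$, and let $d\ge3Jhm$. There is a signal of $n$ points in $\mathbb R^d$ with the following property. Every summary that approximates the costs of all $k$-segments within $1\pm\varepsilon$, under each of the losses $\min(4^ju,2)$ with $0\le j<J$, has rank greater than $Jhm/16$.*

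PROOF. Take orthonormal vectors $e_{j,a,i}$ for $0\le j<J$, $1\le a\le h$ and $1\le i\le m$, and let $E$ be their span. The signal lists the points $2^{-j}e_{j,a,i}$ in lexicographic order, each repeated $2^j$ times, and ends with zeros.

Suppose that $\dim V\le Jhm/16$, and let $\Pi$ be the orthogonal projection onto $V$. Since $\sum\|\Pi e_{j,a,i}\|^2\le\dim V$, some level $j$ satisfies
$$\sum_{a,i}\|\Pi e_{j,a,i}\|^2\le hm/16.$$
Fix this level and the loss $\min(4^ju,2)$. As $d\ge3\dim E$, some orthogonal map $U$ fixes $V$ pointwise and sends $(\mathrm{Id}-\Pi)E$ into $(V+E)^\perp$. Then $\langle e,Ux\rangle=\langle e,\Pi x\rangle$ for all $e,x\in E$.

With independent random signs, let $x_a=m^{-1/2}\sum_i\xi_{a,i}e_{j,a,i}$. Let $f$ equal $2^{-j}x_a$ on the times with indices $(j,a)$, and zero outside level $j$. This is a $k$-segment.

Outside level $j$, the queries $f$ and $Uf$ have equal costs. Earlier levels cost at most $2hm2^j$, later levels cost at most $hm2^j$, and level $j$ costs at most $2hm2^j$. So both total costs are at most $5hm2^j$.

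For unit vectors, $\min(\|e-x\|^2,2)=2-2\langle e,x\rangle_+$. Therefore
$$\mathrm{cost}(P,Uf)-\mathrm{cost}(P,f)=2^{j+1}\Big(\sum_{a,i}\langle e_{j,a,i},x_a\rangle_+-\sum_{a,i}\langle e_{j,a,i},\Pi x_a\rangle_+\Big).$$
The first sum has mean $h\sqrt m/2$. By Cauchy–Schwarz, the second has mean at most
$$\sqrt{hm}\,\Big(\mathbb E\sum_a\|\Pi x_a\|^2\Big)^{1/2}\le\sqrt{hm}\,\sqrt{h/16}=h\sqrt m/4.$$
So for some signs, the two costs differ by at least $2^jh\sqrt m/2$. The two queries receive the same answer, so their costs differ by at most $10\varepsilon hm2^j$. This forces $\varepsilon\sqrt m\ge1/20$, which contradicts the choice of $m$. □

Let $n\ge k/\varepsilon^2$. Taking $J=1$ shows that Theorem 8.1(a) is optimal for truncated least squares. Taking $J$ as large as possible gives the bound $\Omega(k\varepsilon^{-2}\log(2+n\varepsilon^2/k))$. This matches Theorem 9.1 when $n\ge k/\varepsilon^3$.

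## 11. CONCLUSION

The coreset size $O(k/\varepsilon^2)$, previously known for squared distances, holds for every concave loss of the squared distance and in every dimension. Postponing the choice of loss costs one logarithmic factor, which is necessary in high dimension. The upper bounds cover any restricted family of $k$-segments, including continuous ones and the $(k,m)$-segments of [6].

Three problems remain open. The first is to attain the optimal sizes efficiently, since we have no fast separation oracle for the convex set in Lemma 8.5. The second is to maintain coresets of these sizes in one pass. The third is to determine the optimal universal size in fixed dimension.

## 12. REFERENCES

[1] J. Acharya, I. Diakonikolas, C. Hegde, J. Li, and L. Schmidt. Fast and near-optimal algorithms for approximating distributions by histograms. In *PODS*, 2015.

[2] E. Akbas and S. Sra. An algebraic matrix Spencer theorem. arXiv:2606.16005, 2026.

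[3] O. Bachem, M. Lucic, and S. Lattanzi. One-shot coresets: The case of k-clustering. In *AISTATS*, 2018.

[4] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for ordered weighted clustering. In *ICML*, 2019.

[5] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

[6] D. Feldman, C. Sung, and D. Rus. The single pixel GPS: Learning big data signals from tiny coresets. In *ACM SIGSPATIAL GIS*, 2012.

[7] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024.

[8] I. Jubran, E. Sanches, I. Newman, and D. Feldman. Coresets for decision trees of signals. In *NeurIPS*, 2021.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

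[11] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[12] G. Rosman, M. Volkov, D. Feldman, J. W. Fisher III, and D. Rus. Coresets for k-segmentation of streaming data. In *NIPS*, 2014. Long version: people.csail.mit.edu/dannyf/big/nips2014.pdf.

[13] T. Rothvoss. Constructive discrepancy minimization for convex sets. In *FOCS*, 2014. arXiv:1404.0339.

[14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48:139–145, 2014.

[15] M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. In *AISTATS*, 2022.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
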